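# Self-smoothing of the classical residual bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the classical residual bootstrap in a homoscedastic regression model whose errors have a positive, twice continuously differentiable density and more than four moments. The fit is a linear smoother with small bias and absolutely summable weights of size $O(n^{-1/2})$. We show that refitting turns the discrete resampling distribution into a smooth one. On compact intervals, and up to $O_p(n^{-3/4}\log^3n)$, the error of the resampling distribution enters the empirical distribution function of the bootstrap residuals only through its convolution with an explicit normal mixture. As a consequence, the classical residual bootstrap, centered at its own median, can be consistent for cube root estimators such as the modal interval of the errors. For the univariate Nadaraya–Watson estimator with a bandwidth $h_n$ of order between $n^{-1/2}$ and $n^{-1/6}$, this happens if and only if $nh_n^3\to0$. Otherwise no centering makes the bootstrap consistent.

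AMS Classification: 62G09, 62G08, 62G30

Keywords and Phrases: cube root asymptotics, error distribution, linear smoother, local empirical process, resampling

## 1 Introduction

Let the data follow the regression model

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $m$ is unknown and the errors are independent and centered, with common distribution function $F$. Inference on $F$ is based on the empirical distribution function $\tilde F_n$ of the centered residuals from a fit $\hat m$. The classical residual bootstrap draws new errors from $\tilde F_n$, adds them to the fitted values, and fits the model again.

Weak convergence of the residual empirical process is due to Akritas and Van Keilegom (2001). Its bootstrap theory has been shaped by the discreteness of $\tilde F_n$. Koul and Lahiri (1994) and Neumeyer (2009) smooth the resampling distribution. Neumeyer (2008), which is our starting point, keeps the discrete resampling and smooths the statistic, as proposed by Müller, Schick and Wefelmeyer (2004). Neumeyer and Van Keilegom (2019) proved, for linear models and the univariate Nadaraya–Watson estimator, that the Gaussian limit is reproduced without either device.

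All these results concern the limit at rate $\sqrt n$, for which directly observed samples need no smoothing either. Cube root estimators [Chernoff (1964), Kim and Pollard (1990)] are different. They depend on the increments of the empirical distribution function over windows of length $n^{-1/3}$. Efron's bootstrap adds the local fluctuation of the original sample to that of the resample and is therefore inconsistent; see Abrevaya and Huang (2005), Léger and MacGibbon (2006) and Sen, Banerjee and Woodroofe (2010). The known remedies are to smooth, to reduce the resample size, or to reshape the criterion [Cattaneo, Jansson and Nagasawa (2020)]. One would expect the classical residual bootstrap to fail in the same way.

We show that it need not fail, because the second fit does the smoothing. Let $F_n^*$ be the empirical distribution function of the centered bootstrap residuals. Let $F_n^\circ$ be its ideal counterpart, obtained by drawing the new errors from the true $F$. For smooth $F$ and the linear smoothers of section 2 we prove that, uniformly on compact intervals,

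$$F_n^*(y)=F_n^\circ(y)+\int(\tilde F_n-F)(y+x)\,G_n(dx)+O_p(n^{-3/4}\log^3n).\tag{1.2}$$

Here $G_n$ is a normal mixture whose components have the variances of the fitted values. Thus the procedure itself produces a smooth residual distribution function of the kind studied by Neumeyer (2008).

Suppose that the standard deviations of the fitted values have a common order $\tau_n$ and that the bias is not of larger order. On windows much shorter than $\tau_n$, but longer than $n^{-1/2}$ by a power of $n$, the bootstrap then fluctuates like a new sample from the true error distribution. For cube root estimators this leads to the necessary and sufficient condition $n^{1/3}\tau_n\to\infty$.

That residuals carry the noise of the fit is well known. Mammen (1996) and El Karoui and Purdom (2018) analyze the distortion it causes in high-dimensional linear models. The difficulty here is that this noise is a function of the very errors it perturbs, and that it may be larger than the windows under study. We deal with it by revealing the errors one binary digit at a time and applying a decoupling inequality to each digit. The inequality adapts the dyadic partition argument of Bousquet, Klochkov and Zhivotovskiy (2020), who build on Feldman and Vondrák (2019). The quantile coupling and the use of an auxiliary smooth bootstrap follow Neumeyer (2008) and Neumeyer and Van Keilegom (2019).

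Section 2 contains the assumptions and the local theory for $\tilde F_n$. The bootstrap is treated in section 3 and cube root estimators in section 4. The proofs of the theorems are collected in the appendix.

## 2 Assumptions and first results

We treat the design points as fixed. They may lie in any space, and random designs are covered by conditioning. Write $Y=(Y_i)_{i\le n}$ and $\mu=(m(X_i))_{i\le n}$. The fitted values are $HY$ for a nonrandom $n\times n$ matrix $H=H_n$. With $\Pi=I-n^{-1}\mathbf 1\mathbf 1^T$, the centered residuals are

$$\tilde\varepsilon=\Pi(I-H)Y .$$

Throughout, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive constants that do not depend on $n$ and may change from line to line.

**A2.1** The errors are independent with distribution function $F$, mean zero and variance $\sigma^2$, and $E|\varepsilon_1|^\upsilon<\infty$ for some $\upsilon>4$. Their density $f$ is positive and twice continuously differentiable on $\mathbb R$.

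**A2.2** The weights satisfy
$$\max_i\sum_j|H_{ij}|\le C,\qquad\max_j\sum_i|H_{ij}|\le C,\qquad\max_{i,j}|H_{ij}|\le Cn^{-1/2}.$$

**A2.3** The bias $\beta=H\mu-\mu$ satisfies $\max_i|\beta_i|\le C$ and $|\beta|^2\le C\sqrt n$.

We put $s_i^2=\sum_jH_{ij}^2$, so that $\sigma s_i$ is the standard deviation of the $i$th fitted value.

**Example 2.1** Let the $X_i$ be independent of each other and of the errors, with a common Lipschitz density on $[0,1]$ that is bounded away from zero. Let $m\in C^2[0,1]$. Let $K$ be a continuous symmetric density supported in $[-1,1]$, with $K(0)>0$. Consider the Nadaraya–Watson weights

$$H_{ij}=\frac{K((X_j-X_i)/h_n)}{\sum_lK((X_l-X_i)/h_n)},\qquad cn^{-1/2}\le h_n\le Cn^{-1/6}.$$

With probability tending to one, all denominators are of exact order $nh_n$, and every row and column has $O(nh_n)$ nonzero entries. Hence A2.2 holds, and all $s_i$ are of exact order $(nh_n)^{-1/2}$.

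Every $\beta_i$ is $O(h_n)$. If $X_i\in[h_n,1-h_n]$, the numerator of $\beta_i$ has mean $O(nh_n^3)$ and variance $O(nh_n^3)$, given $X_i$. Only $O_p(nh_n)$ design points lie outside this interval. Therefore

$$|\beta|^2=O_p(nh_n^3+h_n)=O_p(\sqrt n),\qquad \frac1n\sum_i|\beta_i|=O_p\big(h_n^2+\sqrt{h_n/n}\big)=O_p(n^{-1/3}).$$

So the assumptions hold on sets of designs whose probability is arbitrarily close to one. ■

Put $\Delta_n=\tilde F_n-F$ and $\gamma_n=n^{-1/2}\log^{3/2}n$. We first bound the oscillations of $\Delta_n$.

**Theorem 2.2** *Assume A2.1–3 and let $J$ be a compact interval. There are a constant $C$ and random variables $\zeta_n=O_p(n^{-3/4}\log^{5/2}n)$ such that, with probability tending to one,*

$$|\Delta_n(y)|\le C\gamma_n,\qquad|\Delta_n(y)-\Delta_n(z)|\le C\gamma_n|y-z|^{1/2}+\zeta_n\qquad\text{for all }y,z\in J.$$

We call a sequence $r_n$ a *scale* if $n^{-1/2+\eta}\le r_n\le n^{-\eta}$ for some $\eta>0$ and all large $n$. The local residual process at the point $y$ and the scale $r_n$ is

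$$Z_{n,y}(t)=\sqrt{n/r_n}\,\big\{(\tilde F_n-F)(y+r_nt)-(\tilde F_n-F)(y)\big\},\qquad t\in\mathbb R.\tag{2.1}$$

Weak convergence of such processes refers to uniform convergence on compact sets.

**Theorem 2.3** *Assume A2.1–3, and let $r_n$ be a scale and $y_1,\dots,y_p$ distinct points. Then $(Z_{n,y_j})_{j\le p}$ converges weakly to $(\sqrt{f(y_j)}B_j)_{j\le p}$, where the $B_j$ are independent two-sided standard Brownian motions. Moreover, for all fixed $y$ and $C$,*

$$\sup_{|t|\le C/r_n}\frac{|Z_{n,y}(t)|}{(1+|t|)^{3/4}}=O_p(1).\tag{2.2}$$

The theorem allows $r_n$ to be much smaller than the error of the fit. In that case the residuals in a window and the errors in the same window mostly belong to different observations.

## 3 Residual bootstrap

Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$, and independent of the data $\mathcal Y_n$. The variables $\varepsilon_i^*=\tilde F_n^{-1}(U_i)$ are draws with replacement from the centered residuals. The bootstrap responses are $HY+\varepsilon^*$, and $F_n^*$ is the empirical distribution function of the coordinates of

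$$\Pi(I-H)(HY+\varepsilon^*).$$

The ideal version $F_n^\circ$ is defined in the same way, with $F^{-1}(U_i)$ in place of $\varepsilon_i^*$. Finally, let

$$b^*=\Pi(H-I)HY,\qquad G_n=\frac1n\sum_{i=1}^nN(b_i^*,\sigma^2s_i^2).$$

The vector $b^*$ is the centered bias of the second fit. Our main result is the following expansion.

**Theorem 3.1** *Assume A2.1–3. For every compact interval $J$,*

$$\sup_{y\in J}\Big|F_n^*(y)-F_n^\circ(y)-\int\Delta_n(y+x)\,G_n(dx)\Big|=O_p(n^{-3/4}\log^3n),$$

*where $O_p$ refers to the joint distribution of the data and the $U_i$.*

Apart from the power of the logarithm, this is the order of the remainder in Bahadur's (1966) representation of sample quantiles. The step function $\tilde F_n$ enters the integral only through

$$\int\tilde F_n(y+x)\,G_n(dx)=\frac1{n^2}\sum_{i,j}\Phi\Big(\frac{y+b_i^*-\tilde\varepsilon_j}{\sigma s_i}\Big).$$

This is an average of smooth residual distribution functions with a normal kernel and bandwidths $\sigma s_i$.

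**Remark 3.2** Let $k$ be a symmetric density with compact support and let $a_n=O(n^{-1/4})$. Theorem 3.1 remains true if $\tilde F_n$ is convolved with $k(\cdot/a_n)/a_n$, both as the resampling distribution and in $\Delta_n$. Indeed, the only properties of the resampling distribution used in the proof are the bounds of Theorem 2.2 and (A.7). The convolution preserves them, because it changes $F$ and $f$ by $O(a_n^2)$ on compact sets. So the smooth residual bootstrap adds a second kernel to one that is already present. ■

To describe the effect of $G_n$ at a scale $r_n$ we need one more assumption.

**A3.1** There are $\tau_n>0$ with $c\tau_n\le s_i\le C\tau_n$ for all $i$, and $n^{-1}\sum_i|\beta_i|\le C(\tau_n+r_n)$.

In Example 2.1 it holds with $\tau_n=(nh_n)^{-1/2}$ and $r_n=n^{-1/3}$. Define $Z^*_{n,y}$ by (2.1), with $F_n^*$ in place of $\tilde F_n$. Note that this process is centered at the *true* $F$.

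**Theorem 3.3** *Let $r_n$ be a scale and $y_1,\dots,y_p$ distinct points. Assume A2.1–3 and A3.1.*

*(i) If $\tau_n/r_n\to\infty$, then, given $\mathcal Y_n$, the process $(Z^*_{n,y_j})_{j\le p}$ converges weakly in probability to the limit in Theorem 2.3.*

*(ii) If $\tau_n/r_n$ is bounded along a subsequence, then there are a further subsequence and a nonrandom distribution $G$ with finite first moment such that, along it, $(Z_{n,y_j},Z^*_{n,y_j})_{j\le p}$ converges weakly to*

$$\Big(\sqrt{f(y_j)}\,B_j,\ \sqrt{f(y_j)}\,(B_j^*+B_j^G)\Big)_{j\le p},\qquad B_j^G(t)=\int\{B_j(t+x)-B_j(x)\}\,G(dx).$$

*Here all $B_j$ and $B_j^*$ are independent two-sided standard Brownian motions.*

When $G$ is the point mass at zero, part (ii) gives the sum of two Brownian motions that is familiar from Efron's bootstrap. In part (i) the second fit has averaged out the contribution of the original sample.

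## 4 Application to cube root estimators

Let $\Theta$ be a compact interval. For constants $c_j,d_j,x_j$ consider the criterion

$$\Gamma(\theta,F)=\sum_{j=1}^pc_jF(x_j+d_j\theta)-c_0\theta,\qquad\theta\in\Theta .$$

Three examples are the following.

- The maximizer of $F(\theta+a)-F(\theta-a)$ is the center of the modal interval of Chernoff (1964). It determines the prediction interval $m(x)+\theta\pm a$ with the largest coverage.
- An interior maximizer of $F(\theta)-c_0\theta$ is a point where the error density equals $c_0$. Its empirical version is the inverse of a Grenander type estimator.
- The maximizer of $F(\theta)+F(-\theta)$ locates the largest one-sided departure from symmetry.

**A4.1** The function $\Gamma(\cdot,F)$ has a unique maximizer $\theta_0$, which is interior to $\Theta$. Its second derivative there is $-2\lambda<0$. The points $y_j=x_j+d_j\theta_0$ are distinct.

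Let $\hat\theta_n$ and $\theta_n^*$ be measurable maximizers, up to $1/n$, of $\Gamma(\cdot,\tilde F_n)$ and $\Gamma(\cdot,F_n^*)$. For a two-sided standard Brownian motion $B$ put

$$T=\mathop{\rm argmax}_{t\in\mathbb R}\{\kappa B(t)-\lambda t^2\},\qquad\kappa^2=\sum_{j=1}^pc_j^2|d_j|f(y_j).$$

By A4.1, $\kappa>0$. Given a function $\bar\theta_n$ of the data, we call the bootstrap *consistent with center* $\bar\theta_n$ if

$$\sup_x\Big|P\big(n^{1/3}(\theta_n^*-\bar\theta_n)\le x\mid\mathcal Y_n\big)-P\big(n^{1/3}(\hat\theta_n-\theta_0)\le x\big)\Big|=o_p(1).$$

**Theorem 4.1** *Assume A2.1–3, A4.1, and A3.1 with $r_n=n^{-1/3}$. Then $n^{1/3}(\hat\theta_n-\theta_0)$ converges in distribution to $T$.*

*(i) If $n^{1/3}\tau_n\to\infty$, the bootstrap is consistent with center $\bar\theta_n$ equal to a conditional median of $\theta_n^*$.*

*(ii) If $n^{1/3}\tau_n\not\to\infty$, the bootstrap is not consistent with any center.*

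In terms of degrees of freedom, the condition in (i) is $n^{-1/3}\operatorname{tr}(HH^T)\to\infty$. Conditioning on the design gives the following special case.

**Corollary 4.2** *In the setting of Example 2.1 assume A2.1 and A4.1. The bootstrap is consistent with some center if and only if $nh_n^3\to0$. In that case, with $q_u^*$ denoting the conditional $u$-quantile of $\theta_n^*$, the interval*

$$\big[\hat\theta_n+q^*_{1/2}-q^*_{1-\alpha/2},\ \hat\theta_n+q^*_{1/2}-q^*_{\alpha/2}\big]$$

*covers $\theta_0$ with probability tending to $1-\alpha$.*

**Remark 4.3** The bandwidths of Neumeyer (2008) satisfy $nh_n^3\to\infty$, and so do bandwidths of order $n^{-1/5}$. Both lie on the inconsistent side of the threshold.

As for any smoothed bootstrap, the center matters. The proof shows that in case (i) a center works exactly when it equals $\theta_0+o_p(n^{-1/3})$. In particular, $\hat\theta_n$ itself does not work.

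Our results do not cover estimated scale functions or bandwidths chosen from the responses. ■

## A Proofs

### A.1 Preliminaries

Put $M=I-\Pi(I-H)$, and let $A$ be $M$ with its diagonal set to zero. The entries of $M-H$ are $O(1/n)$. Hence $M$, $A$ and $\Pi(H^2-H)$ all satisfy A2.2. In particular,

$$\sum_jA_{ij}^2\le Cn^{-1/2},\qquad\|A\|_{HS}\le Cn^{1/4},$$

where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. If a matrix $W$ satisfies A2.2, and $e$ has independent centered coordinates with bounded $\upsilon$th moments, then

$$\max_i|(We)_i|=o_p(1),\qquad|We|^2=O_p(\sqrt n),\qquad\sum_i(We)_i=O_p(\sqrt n).\tag{A.1}$$

The first claim holds because $\sum_iE|(We)_i|^\upsilon\le Cn^{1-\upsilon/4}$, by the Marcinkiewicz–Zygmund inequality. The other two are variance calculations.

Call a vector $b$ *admissible* if $\sum_ib_i=0$, $\max_i|b_i|\le C$ and $|b|^2\le C\sqrt n$. All residual vectors in this paper have the form

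$$(I-M)e-b.\tag{A.2}$$

For the original residuals $b=\Pi\beta$, which is admissible. For the bootstrap, $b=b^*=\Pi H\beta+\Pi(H^2-H)\varepsilon$. By (A.1) this vector is admissible with probability arbitrarily close to one if $C$ is large.

We prove Theorems 2.2 and 2.3 for (A.2), with errors from $F$ and an arbitrary sequence of admissible vectors $b$. They therefore also apply to $F_n^\circ$, conditionally on the data.

Fix a compact interval $J$. Let $[d]$ denote $d$ truncated to $[-1,1]$, and put

$$t_i(y,d)=\frac{y+b_i+[d]}{1-M_{ii}}.$$

Choose $K_0$ with $|t_i(y,d)|\le K_0$ for all $y\in J$ and all large $n$. Write $w_k=2^{-k}$. Fix $k_0$ so that $F([-K_0,K_0])$ lies in the interior of $\mathcal C=[w_{k_0},1-w_{k_0})$.

Call a distribution function $F_0$, with quantile function $Q_0$, *regular* if

- it has mean zero and its absolute $\upsilon$th moment is at most $C$,
- it is $C$-Lipschitz on $[-K_0,K_0]$ and maps this interval into $\mathcal C$,
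- $Q_0$ is $C$-Lipschitz on $\mathcal C$.

The true $F$ is regular. For a regular $F_0$, which may depend on $n$, put

$$e_i=Q_0(U_i),\qquad D=Ae,\qquad a_i(y,d)=F_0(t_i(y,d)).$$

By (A.1), $\max_i|D_i|\le1$ with probability tending to one. On that event the number of coordinates of (A.2) not exceeding $y$ is

$$\sum_iI\{U_i\le a_i(y,D_i)\}=\sum_ia_i(y,D_i)+R(y).\tag{A.3}$$

This equation defines $R$.

Let $p_k(u,a)$ be the probability of $\{U_1\le a\}$, given that $U_1$ lies in the dyadic interval of length $w_k$ containing $u$. Thus $p_0(u,a)=a$. The differences $\chi_k=p_{k+1}-p_k$ have three properties:

- $|\chi_k(u,a)-\chi_k(u,a')|\le\min(1,|a-a'|/w_k)$,
- $\chi_k(u,a)=0$ unless $u$ and $a$ lie in the same dyadic interval of length $w_k$,
- on the two halves of each such interval, $\chi_k(\cdot,a)$ is constant and takes opposite values.

Let $\mathcal F_k$ record the dyadic interval of length $w_k$ that contains each $U_i$. For $k\ge k_0$, let it also record the exact values of those $U_i$ that lie outside $\mathcal C$. Given $\mathcal F_k$, the $U_i$ are independent, and $\chi_k(U_i,a)$ has mean zero for every $a\in\mathcal C$. With $D^k=E[D\mid\mathcal F_k]$, regularity gives

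$$\begin{aligned}&\operatorname{Var}(e_j\mid\mathcal F_k)\le Cw_k^2&&(k\ge0),\\&|e_j-E[e_j\mid\mathcal F_k]|\le Cw_k,\qquad|D_i-D_i^k|\le Cw_k&&(k\ge k_0).\end{aligned}\tag{A.4}$$

For the finitely many $k<k_0$ the first line uses only the second moment. Define

$$T_k(y)=\sum_i\chi_k\big(U_i,a_i(y,D_i^k)\big),\qquad0\le k<k_2:=\lceil2\log_2n\rceil .$$

Given $\mathcal F_k$, this is a sum of independent random signs with fixed coefficients.

Suprema over $y$ will be taken on a grid of mesh $n^{-4}$. This loses nothing. Moving $y$ to the nearest grid point changes each sum of terms $\chi_k$ by $O(1/n)$. In the counts below, whose windows have length at least $w_{k_2}$, it suffices to double the windows.

### A.2 Auxiliary results

**Lemma A.1** *Let $\xi_1,\dots,\xi_n$ be independent, and let $x_j=x_j(\xi_j)$ be centered with variance at most $s^2$. Let $A$ be any matrix with zero diagonal. For $g$ in a set of at most $n^9$ elements, let $\phi_{g,i}(\xi_i,d)$ be $L$-Lipschitz in $d$ and have mean zero for each fixed $d$. Then*

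$$E\max_g\Big|\sum_i\big\{\phi_{g,i}(\xi_i,(Ax)_i)-\phi_{g,i}(\xi_i,0)\big\}\Big|\le CLs\|A\|_{HS}\log^{3/2}n .$$

**Proof.** Order the indices at random, independently of the $\xi_i$, and halve the ordered set repeatedly. This gives nested partitions $\mathcal P_l$, $0\le l\le\lceil\log_2n\rceil$, which run from the trivial partition to the partition into singletons. The partition $\mathcal P_l$ has at most $2^l$ blocks. Two distinct indices share a block of $\mathcal P_l$ with probability at most $(\lceil n/2^l\rceil-1)/(n-1)\le2^{-l}$.

Let $d_i^l$ be the sum of $A_{ij}x_j$ over those $j$ outside the block of $\mathcal P_l$ that contains $i$. It equals $0$ at the first level and $(Ax)_i$ at the last. The sum in the lemma is therefore the total, over $l\ge1$ and $S\in\mathcal P_l$, of

$$\sum_{i\in S}\big\{\phi_{g,i}(\xi_i,d_i^l)-\phi_{g,i}(\xi_i,d_i^{l-1})\big\}.$$

Condition on the partitions and on $(\xi_j)_{j\notin S}$. The summands are then independent, centered and bounded by $L|d_i^l-d_i^{l-1}|$. By Hoeffding's inequality, the conditional expectation of the maximal absolute value over $g$ is at most

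$$CL\sqrt{\log n}\,\Big\{\sum_{i\in S}(d_i^l-d_i^{l-1})^2\Big\}^{1/2}.$$

The difference $d_i^l-d_i^{l-1}$ involves only indices $j$ that share a block of $\mathcal P_{l-1}$ with $i$. Hence

$$E\sum_{i=1}^n(d_i^l-d_i^{l-1})^2\le2^{1-l}s^2\|A\|_{HS}^2 .$$

By the Cauchy–Schwarz inequality over the at most $2^l$ blocks, each level contributes at most $CLs\|A\|_{HS}\sqrt{\log n}$. There are $O(\log n)$ levels. □

In the next three lemmas $b$ is admissible and $F_0$ is regular.

**Lemma A.2** *Let $\omega_i\in[0,1]$ and $v_i\ge0$ be $\mathcal F_{k_0}$-measurable. For large $n$ and each $y\in J$, with probability at least $1-n^{-10}$,*

$$\sum_i\omega_iI\{U_i\in\mathcal C,\ |U_i-a_i(y,D_i)|\le v_i\}\le C\Big(\sum_i\omega_iv_i+\log n\Big).$$

**Proof.** Condition on $\mathcal F_{k_0}$ and put $q=\lceil\log n\rceil$. Let $S$ be a set of at most $q$ indices with $U_i\in\mathcal C$, and fix the remaining $U_j$. As a function of $(U_i)_{i\in S}$, the vector $(a_i(y,D_i))_{i\in S}$ is Lipschitz in the maximum norm, with constant $Cqn^{-1/2}\le1/2$. So the map

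$$(U_i)_{i\in S}\mapsto(U_i-a_i(y,D_i))_{i\in S}$$

is injective and has a 2-Lipschitz inverse. The inverse multiplies volumes by at most $2^{|S|}$. Each $U_i$, $i\in S$, has conditional density at most $2^{k_0}$. Hence the events indexed by $S$ occur together with probability at most $\prod_{i\in S}(Cv_i)$.

Now expand the $q$th power of the sum and add over one index at a time. New indices contribute at most $C\sum_i\omega_iv_i$, and repeated indices at most $q$. The $q$th moment is therefore at most $(C\sum_i\omega_iv_i+q)^q$. Markov's inequality completes the proof. □

**Lemma A.3** *We have*
$$\sup_{y\in J}\Big|R(y)-\sum_{k<k_2}T_k(y)\Big|=O_p(n^{1/4}\log^{5/2}n).$$

**Proof.** For $a\in\mathcal C$, $p_{k_2}(u,a)$ differs from $I\{u\le a\}$ only if $u\in\mathcal C$ and $|u-a|\le w_{k_2}$. By Lemma A.2, uniformly in $y$,

$$R(y)=\sum_{k<k_2}\sum_i\chi_k(U_i,a_i(y,D_i))+O_p(\log n).$$

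For each $k$ apply Lemma A.1 conditionally on $\mathcal F_k$, with

$$\xi_i=U_i,\qquad x=e-E[e\mid\mathcal F_k],\qquad\phi_{y,i}(u,d)=\chi_k(u,a_i(y,D_i^k+d)).$$

We may take $L=C/w_k$ and, by (A.4), $s=Cw_k$. The product $Ls$ does not depend on $k$. So replacing $D$ by $D^k$ costs at most $Cn^{1/4}\log^{3/2}n$ in expectation at each of the $O(\log n)$ levels. □

**Lemma A.4** *Let $k<k_2$ and let $\rho_i\ge0$ be $\mathcal F_{k_0}$-measurable. Consider at most $n^9$ pairs $(y,\alpha)$, where $y\in J$ is nonrandom and $\alpha\in\mathcal C^n$ is $\mathcal F_k$-measurable. Outside an event of probability $O(1/n)$, every pair with $|\alpha_i-a_i(y,D_i^k)|\le\rho_i$ for all $i$ satisfies*

$$\Big|T_k(y)-\sum_i\chi_k(U_i,\alpha_i)\Big|\le C\Big\{\log n\sum_i\rho_i\min(1,\rho_i/w_k)\Big\}^{1/2}+C\log n .$$

**Proof.** Given $\mathcal F_k$, the difference is a sum of independent random signs with fixed coefficients. Let $V$ be the sum of the squared coefficients. By Hoeffding's inequality, the difference is at most $C\sqrt{V\log n}$ in absolute value for all pairs, outside an event of probability $O(1/n)$.

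The $i$th squared coefficient is at most $\omega_i=\min(1,\rho_i/w_k)^2$. For $k<k_0$ this already gives $V\le C\sum_i\rho_i\min(1,\rho_i/w_k)$.

For $k\ge k_0$, (A.4) shows that the coefficient vanishes unless $U_i\in\mathcal C$ and $|U_i-a_i(y,D_i)|\le v_i:=Cw_k+\rho_i$. Since $\omega_iv_i\le C\rho_i\min(1,\rho_i/w_k)$, Lemma A.2 gives the required bound on $V$. □

### A.3 Proof of Theorem 2.2

Take $F_0=F$. By (A.3), with probability tending to one,

$$\Delta_n=\Xi+R/n,\qquad\Xi(y)=\frac1n\sum_iF(t_i(y,D_i))-F(y),$$

and $t_i(y,D_i)=y+b_i+D_i+O(n^{-1/2})$. Expand $F$ and $f$ to second order around $y$. Admissibility and (A.1) give

$$\sup_{y\in J}\big(|\Xi(y)|+|\Xi'(y)|\big)\le\frac Cn\Big|\sum_iD_i\Big|+\frac Cn\big(|b|^2+|D|^2\big)+\frac C{\sqrt n}=O_p(n^{-1/2}).\tag{A.5}$$

By Hoeffding's inequality, $|T_k(y)|\le C\sqrt{n\log n}$ for all $k$ and $y$, with probability tending to one. Together with Lemma A.3 this proves the first bound.

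For the second bound apply Lemma A.4 with $\alpha_i=a_i(z,D_i^k)$ and $\rho_i=C\rho$, where $|y-z|\le\rho$ and $\rho$ runs through $O(\log n)$ dyadic values. With probability tending to one,

$$|T_k(y)-T_k(z)|\le C\sqrt{n|y-z|\log n}+C\log n\qquad\text{for all }k,y,z.$$

Sum over $k$ and use Lemma A.3 and (A.5). □

### A.4 Proof of Theorem 2.3

Take $F_0=F$, and write $r=r_n$ and $\ell=\log^6n$. Choose $k_1$ so that $w_{k_1}$ is of exact order $r\log^{14}n$. Then $k_0\le k_1<k_2$ for large $n$. Fix $y$. All statements in the first two steps are uniform in $|x|\le r\ell$.

*Step 1: reduction to independent variables.* By Lemma A.4 with $\rho_i=Cr\ell$,

$$\sum_{k<k_1}|T_k(y+x)-T_k(y)|=O_p\Big(r\ell\sqrt{n\log n/w_{k_1}}+\log^2n\Big)=o_p(\sqrt{nr}).$$

Next apply Hoeffding's inequality given $\mathcal F_{k_1}$, using (A.4). With probability tending to one, all coordinates of $D-D^{k_1}$ and of $D^k-D^{k_1}$, $k_1\le k<k_2$, are bounded by

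$$\rho=Cw_{k_1}n^{-1/4}\sqrt{\log n}.$$

By Lemma A.4 we may replace $D^k$ by $D^{k_1}$ in all $T_k$ with $k\ge k_1$. The total cost is $O_p(\sqrt{n\rho}\log^{3/2}n+\log^2n)=o_p(\sqrt{nr})$.

After this replacement the sum over $k\ge k_1$ telescopes to $p_{k_2}-p_{k_1}$. We may replace $p_{k_2}$ by the indicator at cost $O_p(\log n)$, because, given $\mathcal F_{k_1}$, the exceptional events are independent and have probabilities $O(w_{k_2}/w_{k_1})=O(1/n)$.

The variables $V_i=(1-M_{ii})e_i-b_i-[D_i^{k_1}]$ are independent given $\mathcal F_{k_1}$. Put

$$S(x)=\sum_i\big(I\{V_i\le y+x\}-I\{V_i\le y\}\big),\qquad\Lambda(x)=E[S(x)\mid\mathcal F_{k_1}].$$

The remainder in Lemma A.3 is $o_p(\sqrt{nr})$ because $r$ is a scale. By (A.5), so is $n\{\Xi(y+x)-\Xi(y)\}$. We have shown that

$$n\{\Delta_n(y+x)-\Delta_n(y)\}=S(x)-\Lambda(x)+o_p(\sqrt{nr}).\tag{A.6}$$

*Step 2: the conditional mean.* With probability tending to one, each $V_i$ is within $\rho=o(r)$ of the $i$th residual. Theorem 2.2 therefore gives $S(x)=nf(y)x+o_p(nr)$. It also shows that the left side of (A.6) is $o_p(nr)$. Hence

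$$\Lambda(x)=nf(y)x+o_p(nr).$$

*Step 3: the limit.* Condition on $\mathcal F_{k_1}$. Each $V_i$ falls within $r\ell$ of $y$ with probability at most $Cr\ell/w_{k_1}$, which tends to zero. The windows around distinct points $y_j$ are eventually disjoint. Step 2 and Lindeberg's theorem thus give the asserted finite-dimensional limits.

For an interval $I\subset[-r\ell,r\ell]$, let $\Lambda(I)$ be the increment of $\Lambda$ over $I$. Then

$$E\Big[\sup_{x,x'\in I}|(S-\Lambda)(x)-(S-\Lambda)(x')|^4\,\Big|\,\mathcal F_{k_1}\Big]\le C\{\Lambda(I)^2+\Lambda(I)\}.$$

To see this, symmetrize. Given the $V_i$, the symmetrized process is a simple random walk with one step for each $V_i\in y+I$, and Doob's inequality applies.

Applied to intervals of length $\delta r$ with small $\delta$, this bound proves asymptotic equicontinuity. Applied to the intervals $|x|\le r\min(2^j,\ell)$, it proves (2.2) on $|t|\le\ell$, since $\sum_j2^{j/2-3j/4}<\infty$. For $\ell\le|t|\le C/r$, Theorem 2.2 gives

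$$|Z_{n,y}(t)|\le C|t|^{1/2}\log^{3/2}n+o_p(1)\le C|t|^{3/4}+o_p(1).\qquad\square$$

### A.5 Proof of Theorem 3.1

Put $\varrho=n^{-3/4}\log^3n$ and $Q=F^{-1}$. Enlarge $J$ slightly, to allow for shifts of order $\varrho$.

*Step 1: the resampling distribution.* With probability arbitrarily close to one for large $C$ and $n$, the distribution $\tilde F_n$ satisfies

$$\begin{gathered}\int x\,d\tilde F_n=0,\qquad\int|x|^\upsilon d\tilde F_n\le C,\qquad\operatorname{supp}\tilde F_n\subset[-Cn^{1/4},Cn^{1/4}],\\ \int_0^1(\tilde F_n^{-1}-Q)^2\le Cn^{-1/2}.\end{gathered}\tag{A.7}$$

The first line follows from $\max_i|\tilde\varepsilon_i-\varepsilon_i|=O_p(1)$ and A2.1. For the second line, (A.1) gives $n^{-1}|\tilde\varepsilon-\varepsilon|^2=O_p(n^{-1/2})$. So it suffices to consider the empirical distribution function $F_n$ of the errors. The inequality $(x-z)^2\le2\big|x|x|-z|z|\big|$ yields

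$$E\int_0^1(F_n^{-1}-Q)^2\le4\int|x|\,E|F_n(x)-F(x)|\,dx\le\frac4{\sqrt n}\int|x|\sqrt{F(x)(1-F(x))}\,dx.$$

The last integral is finite because $\upsilon>4$.

Let $F_1$ be the convolution of $\tilde F_n$ with the uniform distribution on $[-\varrho,\varrho]$, and let $Q_1$ be its quantile function. By Theorem 2.2, uniformly on compact sets, its density is

$$\frac{\tilde F_n(y+\varrho)-\tilde F_n(y-\varrho)}{2\varrho}=f(y)+o_p(1).$$

On compact sets we also have $|F_1-\tilde F_n|\le C\varrho$ and $|F_1-F|\le C\gamma_n$, with probability tending to one. Hence $F_1$ is regular and $|Q_1-Q|\le C\gamma_n$ on $\mathcal C$.

From now on we condition on data for which all these statements hold, $b=b^*$ is admissible, and $\zeta_n\le C\varrho/\sqrt{\log n}$. Such data have probability arbitrarily close to one. The bounds below are uniform over them.

Let $F_n'$ be the empirical distribution function of (A.2) with errors $e_i'=Q_1(U_i)$. We mark all quantities built from $F_1$ by a prime, and leave those built from $F$ unmarked. Since $|Q_1-\tilde F_n^{-1}|\le\varrho$, A2.2 gives

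$$F_n'(y-C\varrho)\le F_n^*(y)\le F_n'(y+C\varrho).$$

By Theorem 2.2, a shift of $C\varrho$ changes $F_n^\circ$ and the integral in the theorem by $O_p(\varrho)$. Here, and below, we use that $G_n$ has mass $O(e^{-c\sqrt n})$ outside a fixed compact set. It therefore suffices to prove the expansion for $F_n'$.

*Step 2: comparison of the fluctuations.* The variables $\delta_j=e_j'-e_j$ are independent and centered, with $E\delta_j^2\le Cn^{-1/2}$. If $U_j\in\mathcal C$, then $|\delta_j|\le C\gamma_n$. Otherwise $\delta_j$ is determined by $\mathcal F_{k_0}$. Consequently

$$|a_i'(y,D_i'^{\,k})-a_i(y,D_i^k)|\le\rho_i:=C\gamma_n+C\big|E[(A\delta)_i\mid\mathcal F_{\min(k,k_0)}]\big|.$$

Only finitely many different vectors $(\rho_i)$ occur as $k$ varies. Each has $E\sum_i\rho_i\le Cn\gamma_n$, because $E(A\delta)_i^2\le C/n$. Lemma A.4 gives

$$\sum_{k<k_2}\sup_y|T_k'(y)-T_k(y)|=O_p(n^{1/4}\log^{9/4}n).$$

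Apply Lemma A.3 to both $F$ and $F_1$. By (A.3), uniformly in $y$,

$$\begin{aligned}F_n'(y)-F_n^\circ(y)={}&\frac1n\sum_i(F_1-F)(t_i(y,D_i'))\\&+\frac1n\sum_i\{F(t_i(y,D_i'))-F(t_i(y,D_i))\}+o_p(\varrho).\end{aligned}\tag{A.8}$$

By the mean value theorem and the Cauchy–Schwarz inequality, the second average is bounded in absolute value by

$$\frac Cn\Big|\sum_i(A\delta)_i\Big|+\frac Cn|A\delta|\,\big(|b|+|D|+|D'|+1\big).$$

We have $\sum_i(A\delta)_i=O_p(n^{1/4})$ and $|A\delta|=O_p(1)$, and the last bracket is $O_p(n^{1/4})$. So this average is $O_p(n^{-3/4})$.

*Step 3: the smoothing term.* Let $\bar\Delta$ interpolate $\Delta_n$ linearly on a grid of mesh $n^{-1/2}$ in a sufficiently large compact interval, and extend it by constants. By Theorem 2.2, $|\bar\Delta-\Delta_n|\le C\varrho$ on that interval, and $\bar\Delta$ is Lipschitz with constant $L=C\varrho\sqrt{n/\log n}$. The first average in (A.8) is therefore $g_y(e')+O_p(\varrho)$, where

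$$g_y(e')=\frac1n\sum_i\bar\Delta\big(y+b_i+(Ae')_i\big).$$

Changing one coordinate of $e'$ by $u$ changes $g_y$ by at most $CL|u|/n$, because the columns of $A$ are absolutely summable. By (A.7), the increments of the Doob martingale of $g_y$ are bounded by $CLn^{-3/4}$, and their conditional variances sum to at most $CL^2/n$.

For a martingale with increments bounded by $a$ and total conditional variance at most $v$, Freedman (1975) bounds the probability of a deviation $x$ by $2\exp\{-x^2/(2v+2ax)\}$. A union bound over the grid gives

$$\sup_y|g_y-Eg_y|=O_p\big(L\sqrt{\log n/n}\big)=O_p(\varrho).$$

It remains to compute $Eg_y$. For independent centered $\xi_j$, the $L^1$-Wasserstein distance between $\sum\xi_j$ and the centered normal law with the same variance is at most $C\sum E|\xi_j|^3/\sum E\xi_j^2$ [Chen, Goldstein and Shao (2011), chapter 4]. For $(Ae')_i$ this bound is $O(n^{-1/2})$.

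The standard deviation of $(Ae')_i$ is $\sigma s_i+O(n^{-1/2})$. Indeed, the $i$th rows of $A$ and $H$ differ by $O(n^{-1/2})$ in norm, $s_i=O(n^{-1/4})$, and the standard deviation of $e_1'$ is $\sigma+O(n^{-1/4})$. Hence

$$Eg_y=\int\bar\Delta(y+x)\,G_n(dx)+O(Ln^{-1/2})=\int\Delta_n(y+x)\,G_n(dx)+O(\varrho).\qquad\square$$

### A.6 Proof of Theorem 3.3

Write $r=r_n$. Define $Z^\circ_{n,y}$ by (2.1) with $F_n^\circ$ in place of $\tilde F_n$, and let $\bar G_n$ be the image of $G_n$ under $x\mapsto x/r$. By Theorem 3.1, uniformly in $|t|\le C/r$,

$$\begin{aligned}Z^*_{n,y}(t)&=Z^\circ_{n,y}(t)+\Psi_{n,y}(t)+o_p(1),\\\Psi_{n,y}(t)&=\int\{Z_{n,y}(t+x)-Z_{n,y}(x)\}\,\bar G_n(dx).\end{aligned}\tag{A.9}$$

Given the data, Theorem 2.3 applies to $(Z^\circ_{n,y_j})_j$, and its limit does not depend on the data. So it remains to study $\Psi_{n,y}$. As before, we may ignore the exponentially small mass of $G_n$ outside a compact set. The rows of $H^2-H$ have norm $O(\tau_n)$, so A2.2 and A3.1 give

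$$E\,\frac1n\sum_i|b_i^*|\le C(\tau_n+r).\tag{A.10}$$

(i) Let $\varphi$ be the standard normal density and $\psi(u)=\int\Delta_n(y+u+x)\,G_n(dx)$. Then

$$\psi'(u)=\frac1n\sum_i\frac1{\sigma s_i}\int\{\Delta_n(y+u+b_i^*+\sigma s_iz)-\Delta_n(y)\}\,z\varphi(z)\,dz.$$

Eventually $r\le\tau_n\le Cn^{-1/4}$, so $\tau_n$ is itself a scale. By (2.2) at this scale and (A.10),

$$|\psi'(u)|\le O_p(1)\,(n\tau_n)^{-1/2}(1+|u|/\tau_n)$$

uniformly for bounded $u$. Since $\Psi_{n,y}(t)=\sqrt{n/r}\,\{\psi(rt)-\psi(0)\}$, we obtain, uniformly in $|t|\le C/r$,

$$|\Psi_{n,y}(t)|\le O_p\big(\sqrt{r/\tau_n}\big)(1+t^2)=o_p(1)(1+t^2).\tag{A.11}$$

This proves (i).

(ii) Along the subsequence, (A.10) shows that $E\int|x|\,\bar G_n(dx)$ is bounded. Along a further subsequence the mean measures $E\bar G_n$ therefore converge weakly to some $G$ with finite first moment.

Let $g$ be bounded and Lipschitz. Changing one $\varepsilon_j$ by $u$ changes $\int g\,d\bar G_n$ by at most $C|u|/(nr)$. By the Efron–Stein inequality, its variance is $O(1/(nr^2))$, which tends to zero. Thus $\bar G_n\to G$ weakly in probability.

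By (2.2) and the bound on the first moments, the region $|x|>a\ge1$ contributes at most $O_p(1)\,a^{-1/4}(1+|t|)^{3/4}$ to $\Psi_{n,y}(t)$. The same holds for $B_j^G$. Cut the integrals off continuously at $a$, apply Theorem 2.3 and the continuous mapping theorem, and let $a\to\infty$. This shows that $(Z_{n,y_j},\Psi_{n,y_j})_j$ converges weakly to $(\sqrt{f(y_j)}B_j,\sqrt{f(y_j)}B_j^G)_j$. It also gives

$$\sup_{|t|\le C/r}\frac{|\Psi_{n,y}(t)|}{(1+|t|)^{3/4}}=O_p(1).\tag{A.12}$$

Now (ii) follows from (A.9). □

### A.7 Proof of Theorem 4.1

We use two standard facts. First, suppose that processes on $\mathbb R^q$ converge weakly to a continuous process that tends to $-\infty$ at infinity and has an almost surely unique maximizer. Then tight sequences of near-maximizers converge in distribution to that maximizer. Second, a continuous Gaussian process with nondegenerate increments almost surely does not attain its maximum at two points. See Kim and Pollard (1990), Theorem 2.7 and Lemma 2.6.

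Let $r=n^{-1/3}$, so that $\sqrt{n/r}=n^{2/3}$. We have

$$n^{2/3}\{\Gamma(\theta_0+rt,\tilde F_n)-\Gamma(\theta_0,\tilde F_n)\}=\sum_jc_jZ_{n,y_j}(d_jt)+n^{2/3}\{\Gamma(\theta_0+rt,F)-\Gamma(\theta_0,F)\}.$$

By A4.1 the last term is at most $-ct^2$ whenever $\theta_0+rt\in\Theta$, and it tends to $-\lambda t^2$ locally uniformly. So (2.2) shows that $n^{1/3}(\hat\theta_n-\theta_0)$ is tight, and Theorem 2.3 shows that it converges to $T$.

In case (ii), pass to a subsequence as in Theorem 3.3 (ii) and put

$$\Psi(t)=\sum_jc_j\sqrt{f(y_j)}\,B_j^G(d_jt).$$

In case (i) put $\Psi=0$. Let $T_{n,1},\dots,T_{n,4}$ be conditionally independent copies of $n^{1/3}(\theta_n^*-\theta_0)$. They are tight, by (A.9), by (2.2) for $Z^\circ_{n,y}$, and by (A.11) or (A.12). Apply the two facts to the sum of the four criteria on $\mathbb R^4$. The $T_{n,l}$ converge jointly to

$$T_l'=\mathop{\rm argmax}_t\{\kappa B^{(l)}(t)+\Psi(t)-\lambda t^2\},\qquad l=1,\dots,4,\tag{A.13}$$

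where the Brownian motions $B^{(l)}$ are independent of each other and of $\mathbf B=(B_1,\dots,B_p)$.

(i) Here the $T_l'$ are independent copies of $T$. For bounded continuous $g$, the first two moments of $E[g(T_{n,1})\mid\mathcal Y_n]$ therefore converge to $Eg(T)$ and $(Eg(T))^2$. So the conditional law of $T_{n,1}$ converges in probability to the law of $T$.

This law has a symmetric, positive density [Groeneboom (1989)]. Hence a center is consistent exactly when it is $\theta_0+o_p(n^{-1/3})$, and every conditional median has this property.

(ii) Choose $j$ with $c_jd_j\ne0$, and put

$$u(t)=\int e^{-(d_jt+x)^2}\,G(dx).$$

This function is positive and real analytic, and it vanishes at $\pm\infty$. Its set $\mathcal M$ of maximizers is therefore finite, with $N\ge1$ elements. Let $\tilde T$ be an independent copy of $T$. Since $T$ has no atoms, there is a continuous $g:\mathbb R\to[0,1]$ with $g(0)=1$ and

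$$\xi_0:=Eg(T-\tilde T)<1/N .$$

Suppose that the bootstrap is consistent with some center. The center cancels in $T_{n,1}-T_{n,2}$, so

$$\xi_n:=E[g(T_{n,1}-T_{n,2})\mid\mathcal Y_n]\to\xi_0\quad\text{in probability}.$$

By (A.13), the first two moments of $\xi_n$ converge to those of $\xi(\mathbf B)=E[g(T_1'-T_2')\mid\mathbf B]$. Thus $\xi(\mathbf B)=\xi_0$ almost surely.

For $a>0$, let $\mathbf B^a$ arise from $\mathbf B$ by adding $a\operatorname{sign}(c_j)(e^{-x^2}-1)$ to $B_j(x)$. The added function has a square integrable derivative. By the Cameron–Martin theorem the laws of $\mathbf B^a$ and $\mathbf B$ are equivalent. Hence $E\xi(\mathbf B^a)=\xi_0$ for every $a$.

The shift adds $a|c_j|\sqrt{f(y_j)}\,\{u(t)-u(0)\}$ to the criteria in (A.13). The unshifted criteria are continuous and bounded above. So, as $a\to\infty$, the distance of the shifted maximizers from $\mathcal M$ tends to zero almost surely.

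The first two shifted maximizers are conditionally independent and identically distributed. They are therefore closest to the same point of $\mathcal M$ with probability at least $1/N$. It follows that

$$\liminf_{a\to\infty}E\xi(\mathbf B^a)\ge1/N>\xi_0,$$

which is a contradiction. □

## References

J. Abrevaya and J. Huang (2005). *On the bootstrap of the maximum score estimator.* Econometrica 73, 1175–1204.

M. Akritas and I. Van Keilegom (2001). *Nonparametric estimation of the residual distribution.* Scand. J. Statist. 28, 549–567.

R. R. Bahadur (1966). *A note on quantiles in large samples.* Ann. Math. Statist. 37, 577–580.

O. Bousquet, Y. Klochkov and N. Zhivotovskiy (2020). *Sharper bounds for uniformly stable algorithms.* Proc. 33rd Conference on Learning Theory.

M. D. Cattaneo, M. Jansson and K. Nagasawa (2020). *Bootstrap-based inference for cube root asymptotics.* Econometrica 88, 2203–2219.

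L. H. Y. Chen, L. Goldstein and Q.-M. Shao (2011). *Normal Approximation by Stein's Method.* Springer, Berlin.

H. Chernoff (1964). *Estimation of the mode.* Ann. Inst. Statist. Math. 16, 31–41.

N. El Karoui and E. Purdom (2018). *Can we trust the bootstrap in high-dimensions? The case of linear models.* J. Mach. Learn. Res. 19. arXiv:1608.00696.

V. Feldman and J. Vondrák (2019). *High probability generalization bounds for uniformly stable algorithms with nearly optimal rate.* Proc. 32nd Conference on Learning Theory.

D. A. Freedman (1975). *On tail probabilities for martingales.* Ann. Probab. 3, 100–118.

P. Groeneboom (1989). *Brownian motion with a parabolic drift and Airy functions.* Probab. Theory Related Fields 81, 79–109.

J. Kim and D. Pollard (1990). *Cube root asymptotics.* Ann. Statist. 18, 191–219.

H. L. Koul and S. N. Lahiri (1994). *On bootstrapping M-estimated residual processes in multiple linear regression models.* J. Multivariate Anal. 49, 255–265.

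C. Léger and B. MacGibbon (2006). *On the bootstrap in cube root asymptotics.* Canad. J. Statist. 34, 29–44.

E. Mammen (1996). *Empirical process of residuals for high-dimensional linear models.* Ann. Statist. 24, 307–335.

U. U. Müller, A. Schick and W. Wefelmeyer (2004). *Estimating the error distribution function in nonparametric regression.* Technical report. arXiv:1810.01645.

N. Neumeyer (2008). *A bootstrap version of the residual-based smooth empirical distribution function.* J. Nonparametr. Stat. 20, 153–174. Preprint 2006-08, Universität Hamburg.

N. Neumeyer (2009). *Smooth residual bootstrap for empirical processes of non-parametric regression residuals.* Scand. J. Statist. 36, 204–228.

N. Neumeyer and I. Van Keilegom (2019). *Bootstrap of residual processes in regression: to smooth or not to smooth?* Biometrika 106, 385–400. arXiv:1712.02685.

B. Sen, M. Banerjee and M. Woodroofe (2010). *Inconsistency of bootstrap: the Grenander estimator.* Ann. Statist. 38, 1953–1977.
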